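\documentclass[review,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\begin{frontmatter}

\title{A Criterion for Power and Level Robust Testing of Composite Hypotheses under Independent Non-Homogeneous Data with Randomly Placed Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which composite hypotheses admit a test with robust level and power when independent non-homogeneous observations are contaminated at random positions, the outlying values being chosen after the positions are known.
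We introduce an index that depends on the model only through which contamination neighborhoods of single observations overlap.
It bounds the minimax error from below for every pair of hypotheses.
For $n$ samples, each from a family satisfying a Vapnik--Chervonenkis condition, it determines the required size of each sample up to a constant factor and an arbitrarily small change in the contamination proportion.
The factor depends on that change and on the VC dimension, but not on $n$, the hypotheses or the number of parameters.
In normal regression without replicates, the index gives a necessary and sufficient condition for robust testability at some positive noise level and contamination proportion.
It also gives two-sided bounds on the minimax separation for every linear hypothesis in every design, when the error variance has a known bound.
The lower bound comes from an identity between level and power influence functions of all orders.
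\end{abstract}

\begin{keyword}
Robust Hypothesis Testing \sep Non-Homogeneous Observation \sep Level and Power Influence Functions \sep Multi-Sample Problem \sep Spread Measure.
\end{keyword}

\end{frontmatter}

\section{Introduction and Background}\label{SEC:intro}

A test is useful on contaminated data only if both its level and its power survive the contamination.
For two simple hypotheses, the best tests in this sense were found by \cite{Huber:1965} and \cite{Huber/Strassen:1973}.
Much less is known for composite hypotheses under independent non-homogeneous (INH) data, where each observation may have its own density $f_i(\cdot;\theta)$.
\cite{Ghosh/Basu:2018a} proposed density power divergence tests for this set-up.
\cite{Ghosh/Basu:2018b} derived their level and power influence functions (LIF and PIF), and named the multi-sample problem as the next step.
These functions are first derivatives at zero contamination, computed for a parameter of fixed dimension.
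They leave open the underlying question: with a fixed proportion of outliers and any number of parameters, which hypotheses can be tested robustly, and with how much data?

Two kinds of general answer are available.
The Kraft--Le Cam theorem, recently completed by \cite{Larsson/etc:2026}, expresses the minimax error through the total variation distance between two convex hulls of joint laws.
It is exact, but it leaves that distance to be evaluated.
The methods of \cite{Birge:1983}, \cite{Chen/etc:2016} and \cite{Baraud/etc:2017} work from the individual densities.
Their guarantees involve the entropy or dimension of the whole model, and need not be sharp for a given pair of hypotheses.
The sample size needed for two simple hypotheses under identically distributed data is studied by \cite{Vallinayagam/etc:2026}.
We know of no earlier condition on the individual densities that is both necessary and sufficient for arbitrary composite hypotheses.

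In this paper we give such a condition.
Suppose that $m$ observations are drawn from each of $n$ densities, and that each observation is independently replaced with probability $\epsilon$.
The replacing values may depend on which observations are replaced.
Let $\cR(\epsilon)$ be the smallest achievable maximum of the two error probabilities.
We define an index $\Gamma_\epsilon(\lambda)$ by a convex program.
Its only input is, for each null value $\theta_0$ and alternative $\theta_1$, the set of $i$ for which $f_i(\cdot;\theta_0)$ and $f_i(\cdot;\theta_1)$ have disjoint $\epsilon$-contamination neighborhoods.
Our main result is that, for $0<\delta<\min(\epsilon,1-\epsilon)$,
\begin{equation}\label{EQ:intro}
\frac{\Gamma_{\epsilon-\delta}(\delta^m)}{2\{1+\Gamma_{\epsilon-\delta}(\delta^m)\}}
~\le~ \cR(\epsilon) ~\le~ \Gamma_{\epsilon+\delta}\big(e^{-m\delta^2/32}\big).
\end{equation}
The lower bound needs no further assumption.
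The upper bound needs a VC dimension $d$ for each single-observation family, and $m\ge Kd/\delta^2$ for a universal constant $K$.
For normal observations one can take $d=3$, however many parameters the model has.
The hypotheses are arbitrary sets.
Both arguments of the index in (\ref{EQ:intro}) are exponential in $m$.
Hence, apart from the change of $\epsilon$ by $\delta$, the required $m$ is determined up to a factor depending only on $\delta$ and $d$.

For normal regression we obtain two-sided results with $m=1$ as well, at the price of changing the noise level and $\epsilon$.
All our upper bounds remain valid when the contamination points are fixed in advance, as in \cite{Ghosh/Basu:2018b}.
The lower bound can fail in that narrower model (Example \ref{SEC:examples}.3).

The index and the proofs have sources outside statistics.
When its weights do not depend on $\theta$, the index is the cost of a fractional cover in the sense of \cite{Talagrand:2010}.
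When they sit on single indices, it is essentially the minimax form of the adversary bound in quantum query complexity \citep{Spalek/Szegedy:2006}.
The closest earlier work is \cite{Li:2026}, which solved the fractional form of Talagrand's discrete convexity problem: for a family of sets with large Bernoulli measure, the sets not covered by two of its members have a cheap fractional cover.
The kernel argument in Theorem \ref{THM:identity} is adapted from that work; see also \cite{Fang/Wang:2026}.
Our contribution is the index with parameter-dependent weights of all orders, its derivation from an arbitrary robust test, and the converse construction of a test from it.

Section \ref{SEC:tests} introduces the index and the associated tests.
Section \ref{SEC:IF} develops the influence functions of all orders and proves (\ref{EQ:intro}).
Section \ref{SEC:regression} treats normal regression.
Section \ref{SEC:examples} evaluates the index for two large classes of hypotheses and shows the limits of the results.
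We conclude in Section \ref{SEC:conclusion}.
Notation is collected in \ref{APP:A}.

\section{Tests for Composite Hypotheses under the Contaminated INH Set-up}\label{SEC:tests}

Let $\bY=(Y_{ij}: i\in[n],\, j\in[m_i])$ be independent observations, where $Y_{ij}$ has density $f_i(\cdot;\theta)$ and law $F_i(\cdot;\theta)$.
Densities are taken with respect to $\sigma$-finite measures on standard Borel spaces.
We call $(Y_{i1},\ldots,Y_{im_i})$ the $i$-th sample; the usual INH set-up has all $m_i=1$.
For arbitrary disjoint non-empty sets $\Theta_0$ and $\Theta_1$, we test
$$
H_0:\theta\in\Theta_0 \quad\mbox{against}\quad H_1:\theta\in\Theta_1 .
$$

For a set $J$ of positions $(i,j)$ and contamination points $\bt=(t_{ij})$, let $\bY^{J,\bt}$ be the data with $Y_{ij}$ replaced by $t_{ij}$ for $(i,j)\in J$.
For a possibly randomized test $\phi$, the guaranteed probability of a correct decision is
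$$
a_\theta(J)=\inf_{\bt}E_\theta\{1-\phi(\bY^{J,\bt})\}~~(\theta\in\Theta_0),
\qquad
a_\theta(J)=\inf_{\bt}E_\theta\,\phi(\bY^{J,\bt})~~(\theta\in\Theta_1).
$$
By Fubini's theorem the same guarantee holds for random $\bt$ independent of the observations outside $J$.
In particular, $a_\theta(J)$ is non-increasing in $J$.
Let $S$ contain each position independently with probability $\epsilon\in(0,1)$, independently of $\bY$.
The minimax error is
$$
\cR(\epsilon)=\inf_\phi~\sup_{\theta\in\Theta_0\cup\Theta_1}\{1-E\,a_\theta(S)\}.
$$
Thus $\cR(\epsilon)<\alpha$ means that some test has level below $\alpha$ and power above $1-\alpha$, uniformly over all choices $\bt=\bt(S)$.
Tossing a coin gives $\cR(\epsilon)\le 1/2$.

Random positions with adversarial values are used for regression by \cite{Chen/etc:2021}.
For a test that is monotone in a score of each observation, such as Huber's, the worst $\bt$ does not depend on $S$, so its errors are the classical ones.
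The tests constructed below keep their guarantees even when $\bt$ depends on $\bY$ as well as on $S$.

Let $D$ be a map assigning a set $D(\theta_0,\theta_1)\subseteq[n]$ to each pair in $\Theta_0\times\Theta_1$.
The main example is
\begin{equation}\label{EQ:D}
D_\epsilon(\theta_0,\theta_1)=\Big\{i:~(1-\epsilon)\int\max\{f_i(\cdot;\theta_0),f_i(\cdot;\theta_1)\}>1\Big\},
\end{equation}
the set of samples whose two $\epsilon$-contamination neighborhoods are disjoint.
Throughout, $T$ denotes a \emph{non-empty} subset of $[n]$.
We call weights $w_\theta(T)\ge0$ \emph{feasible} for $D$ if
\begin{equation}\label{EQ:feasible}
\sum_{T\subseteq D(\theta_0,\theta_1)}\sqrt{w_{\theta_0}(T)\,w_{\theta_1}(T)}~\ge~1
\qquad\mbox{for all }\theta_0\in\Theta_0,~\theta_1\in\Theta_1 .
\end{equation}
For $\blam\in(0,\infty)^n$, the \emph{index} is
\begin{equation}\label{EQ:index}
\Gamma(D;\blam)=\inf_{w\ {\rm feasible}}~\sup_{\theta\in\Theta_0\cup\Theta_1}~\sum_T w_\theta(T)\prod_{i\in T}\lambda_i ,
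\end{equation}
and we write $\Gamma_\epsilon(\blam)=\Gamma(D_\epsilon;\blam)$.
One may think of $w_\theta(T)$ as the reliance of $\theta$ on the samples in $T$, and of $\prod_{i\in T}\lambda_i$ as the chance that they all fail.
Condition (\ref{EQ:feasible}) asks that two rival parameter values rely on common sets of samples that tell them apart.

The index is non-increasing in $D$ and non-decreasing in $\blam$.
Since each $T$ is non-empty,
\begin{equation}\label{EQ:scaling}
\Gamma(D;c\blam)\le c\,\Gamma(D;\blam),\qquad 0<c\le1 .
\end{equation}

To turn weights into a test, suppose that for each $\theta$ and data set $\by$ we flag a set $O_\theta(\by)\subseteq[n]$ of samples that look incompatible with $\theta$.
We require
\begin{equation}\label{EQ:flag1}
D(\theta_0,\theta_1)\subseteq O_{\theta_0}(\by)\cup O_{\theta_1}(\by)\qquad\mbox{for all }\theta_0,\theta_1,\by .
\end{equation}
We also require, for some $q_i\in(0,1]$, that when $\theta$ is true the observed data satisfy
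\begin{equation}\label{EQ:flag2}
P(T\subseteq O_\theta)\le\prod_{i\in T}q_i\qquad\mbox{for all }T .
\end{equation}
Define
$$
V_\theta(\by)=\sum_T w_\theta(T)\prod_{i\in T}v_{i,\theta}(\by),
\qquad
v_{i,\theta}(\by)=\begin{cases}q_i^{-1/2},& i\in O_\theta(\by),\\ q_i^{1/2},& i\notin O_\theta(\by).\end{cases}
$$
The test is
\begin{equation}\label{EQ:test}
\mbox{reject }H_0\quad\mbox{if and only if}\quad\inf_{\theta\in\Theta_0}V_\theta(\by)\ge1 .
\end{equation}
We check its measurability in each application.

\begin{theorem}\label{THM:test}
Suppose that $w$ is feasible for $D$ and that (\ref{EQ:flag1}) and (\ref{EQ:flag2}) hold.
Then, at every $\theta\in\Theta_0\cup\Theta_1$, the test (\ref{EQ:test}) errs with probability at most
$\sum_T w_\theta(T)\prod_{i\in T}(2\sqrt{q_i})$.
\end{theorem}

\begin{proof}
We have $v_{i,\theta}\le q_i^{1/2}+q_i^{-1/2}1\{i\in O_\theta\}$.
Expand the product over $i\in T$.
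By (\ref{EQ:flag2}), each of the $2^{|T|}$ terms has expectation at most $\prod_{i\in T}\sqrt{q_i}$.
Hence, when $\theta$ is true,
\begin{equation}\label{EQ:meanV}
E\,V_\theta\le\sum_T w_\theta(T)\prod_{i\in T}(2\sqrt{q_i}).
\end{equation}
By (\ref{EQ:flag1}), $v_{i,\theta_0}v_{i,\theta_1}\ge1$ for $i\in D(\theta_0,\theta_1)$.
The Cauchy--Schwarz inequality and (\ref{EQ:feasible}) then give, for every $\by$,
\begin{equation}\label{EQ:productV}
V_{\theta_0}V_{\theta_1}\ge\Big\{\sum_{T\subseteq D(\theta_0,\theta_1)}\sqrt{w_{\theta_0}(T)w_{\theta_1}(T)}\Big\}^2\ge1 .
\end{equation}
If $\theta\in\Theta_0$, rejection implies $V_\theta\ge1$.
If $\theta\in\Theta_1$, acceptance implies $V_{\theta_0}<1$ for some $\theta_0\in\Theta_0$, and so $V_\theta>1$.
In both cases Markov's inequality and (\ref{EQ:meanV}) complete the proof.
\end{proof}

\section{Power and Level Influence Functions of All Orders}\label{SEC:IF}

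We now show that every robust test produces feasible weights.
Fix a test $\phi$ and a background contamination proportion $\eta\in[0,1)$.
Let $S'$ contain each position independently with probability $\eta$.
For $A\subseteq[n]$, let $I_A$ be the set of all positions in the samples $i\in A$, and put
$$
\psi_\theta(A)=E\,a_\theta(S'\cup I_A),\qquad h_\theta(A)=\max\{2\psi_\theta(A)-1,\,0\}\in[0,1].
$$
So $h_\theta(A)$ is the margin by which the test beats a coin toss when the samples in $A$ are wholly contaminated.

Let $H_\theta(\bu)=E\,h_\theta(A)$, where $A$ contains each $i$ independently with probability $u_i$.
This is a polynomial of degree at most one in each $u_i$.
We define the level and power influence functions of a set $T$ of samples by
$$
LIF(T;\theta_0)=\partial_TH_{\theta_0}(\bu),\qquad PIF(T;\theta_1)=\partial_TH_{\theta_1}(\bu),
\qquad \partial_T=\prod_{i\in T}\frac{\partial}{\partial u_i}.
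$$
These are finite-sample relatives of the functions of \cite{Hampel/etc:1986}.
Here the worst $\bt$ is taken first, the truncated margin is differentiated, and $\bu$ need not be zero.

\begin{theorem}\label{THM:identity}
For any test $\phi$, any $\eta\in[0,1)$ and any $\bu\in[0,1]^n$, the following hold.
\begin{enumerate}
\item[(i)] For all $\theta_0\in\Theta_0$ and $\theta_1\in\Theta_1$,
$$
H_{\theta_0}(\bu)H_{\theta_1}(\bu)=\sum_{T\subseteq D_\eta(\theta_0,\theta_1)}(-1)^{|T|+1}\,LIF(T;\theta_0)\,PIF(T;\theta_1)\prod_{i\in T}(1-u_i)^2 .
$$
\item[(ii)] For every $\theta$,
$$
\sum_T\{\partial_TH_\theta(\bu)\}^2\prod_{i\in T}u_i(1-u_i)\le H_\theta(\bu)\{1-H_\theta(\bu)\}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\theta_0,\theta_1$ and write $D=D_\eta(\theta_0,\theta_1)$ and $f_{ik}=f_i(\cdot;\theta_k)$.
We first show that
\begin{equation}\label{EQ:disjoint}
h_{\theta_0}(A_0)\,h_{\theta_1}(A_1)=0\qquad\mbox{whenever }D\subseteq A_0\cup A_1 .
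\end{equation}
This is the familiar argument of overlapping neighborhoods.
Define densities
$$
g_i=\begin{cases}
f_{i1},& i\in A_0,\\
f_{i0},& i\in A_1\setminus A_0,\\
\max(f_{i0},f_{i1})\big/\int\max(f_{i0},f_{i1}),& i\notin A_0\cup A_1,
\end{cases}
$$
and let $G$ be the law of independent observations with density $g_i$ in sample $i$.
Indices in the third case lie outside $D$.
Hence, by (\ref{EQ:D}), $g_i\ge(1-\eta)f_{ik}$ for $k=0,1$ and all $i\notin A_k$.
For such $i$ we may write $g_i=(1-\eta)f_{ik}+\eta\,\tilde g_{ik}$ with a density $\tilde g_{ik}$.

Draw the $t_{ij}$ independently of each other and of $(\bY,S')$, from $g_i$ if $i\in A_k$ and from $\tilde g_{ik}$ otherwise.
Under $\theta_k$, the data $\bY^{S'\cup I_{A_k},\bt}$ then have law $G$.
Therefore $\psi_{\theta_0}(A_0)\le1-E_G\phi$ and $\psi_{\theta_1}(A_1)\le E_G\phi$.
One of these is at most $1/2$, which proves (\ref{EQ:disjoint}).

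Identify a set $A$ with its indicator vector $z\in\{0,1\}^n$, so that $h_\theta(z)=H_\theta(z)$.
Taylor's expansion about $\bu$ is exact:
\begin{equation}\label{EQ:taylor}
h_\theta(z)=H_\theta(\bu)+\sum_T\partial_TH_\theta(\bu)\prod_{i\in T}(z_i-u_i).
\end{equation}
Define signed measures $Q_i$ for a pair $(z_i,z_i')\in\{0,1\}^2$.
For $i\notin D$, let $Q_i$ be the law of two independent Bernoulli$(u_i)$ variables.
For $i\in D$, let
$$
Q_i(0,0)=0,\qquad Q_i(0,1)=Q_i(1,0)=1-u_i,\qquad Q_i(1,1)=2u_i-1 .
$$
Each $Q_i$ has total mass one and integrates $z_i-u_i$ and $z_i'-u_i$ to zero.
It integrates $(z_i-u_i)(z_i'-u_i)$ to $0$ if $i\notin D$, and to $2u_i-1-u_i^2=-(1-u_i)^2$ if $i\in D$.

The product $Q=\bigotimes_iQ_i$ charges only pairs of sets whose union contains $D$.
By (\ref{EQ:disjoint}), $\int h_{\theta_0}(z)h_{\theta_1}(z')\,dQ=0$.
Insert (\ref{EQ:taylor}) for both factors.
Apart from the product of the constants, a term survives only if the same set $T\subseteq D$ is chosen in both expansions.
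Thus
$$
0=H_{\theta_0}(\bu)H_{\theta_1}(\bu)+\sum_{T\subseteq D}\partial_TH_{\theta_0}(\bu)\,\partial_TH_{\theta_1}(\bu)\prod_{i\in T}\{-(1-u_i)^2\},
$$
which is Part (i).

For Part (ii), let the $z_i$ be independent Bernoulli$(u_i)$ variables.
The terms of (\ref{EQ:taylor}) are orthogonal, so the left side of (ii) is the variance of $h_\theta(z)$.
This variable lies in $[0,1]$ and has mean $H_\theta(\bu)$, which gives the bound.
\end{proof}

Part (i) says that the level and the power of a good test must both be sensitive to common subsets of $D_\eta$.
Part (ii) limits their total sensitivity.
Together they give the lower bound in our main theorem.
The upper bound uses the following condition on the sets of \cite{Yatracos:1985}.

\medskip\noindent
\textbf{Assumption (V).}
For each $i$, the class $\mathcal C_i$ of sets $\{y:f_i(y;\theta)>f_i(y;\theta')\}$, $\theta,\theta'\in\Theta_0\cup\Theta_1$, and their complements has VC dimension at most $d$, where $d\ge1$.
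\medskip

This concerns one observation at a time.
It holds with $d=2$ when each $f_i$ lies in a one-parameter exponential family, and with $d=3$ for normal densities with unknown means and variances.
The way these depend on $\theta$ is irrelevant.

\begin{theorem}\label{THM:main}
Consider any hypotheses $\Theta_0,\Theta_1$ in the set-up of Section \ref{SEC:tests}.
\begin{enumerate}
\item[(i)] For all sample sizes $m_i\ge1$ and all $0<\delta\le\epsilon$,
$$
\cR(\epsilon)\ge\frac{\Gamma_{\epsilon-\delta}(\delta^{\bmm})}{2\{1+\Gamma_{\epsilon-\delta}(\delta^{\bmm})\}},
$$
where the right side is $1/2$ if the index is infinite.
\item[(ii)] There is a universal constant $K$ such that, if Assumption (V) holds, $0<\delta<1-\epsilon$ and $\min_im_i\ge Kd/\delta^2$, then
$$
\cR(\epsilon)\le\Gamma_{\epsilon+\delta}\big(e^{-\bmm\delta^2/32}\big).
$$
This bound also holds if $\bt$ may depend on both $S$ and $\bY$.
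\end{enumerate}
\end{theorem}

\begin{proof}
For Part (i), there is nothing to prove if $\cR(\epsilon)=1/2$.
Otherwise take $\alpha\in(\cR(\epsilon),1/2)$ and a test with $E\,a_\theta(S)\ge1-\alpha$ for all $\theta$.
Put $\eta=\epsilon-\delta$ and $u_i=\delta^{m_i}$.

Let $S''$ contain each position independently with probability $\delta$, independently of $S'$.
Let $A$ be the set of samples lying wholly in $S''$.
Then $A$ contains each $i$ independently with probability $u_i$.
Moreover $S'\cup I_A\subseteq S'\cup S''$, and the latter contains each position independently with probability at most $\epsilon$.
As $a_\theta$ is non-increasing, $E\,\psi_\theta(A)\ge1-\alpha$.
Hence $H_\theta(\bu)\ge1-2\alpha>0$.
Define
$$
w_\theta(T)=\Big\{\frac{\partial_TH_\theta(\bu)}{H_\theta(\bu)}\Big\}^2\prod_{i\in T}(1-u_i)^2 .
$$
By Theorem \ref{THM:identity}(i) and the triangle inequality, these weights are feasible for $D_\eta$.
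By Theorem \ref{THM:identity}(ii),
$$
\sum_Tw_\theta(T)\prod_{i\in T}u_i\le\frac{1-H_\theta(\bu)}{H_\theta(\bu)}\le\frac{2\alpha}{1-2\alpha}.
$$
Letting $\alpha$ decrease to $\cR(\epsilon)$, we obtain
\begin{equation}\label{EQ:lower}
\Gamma_{\epsilon-\delta}(\delta^{\bmm})\le\frac{2\cR(\epsilon)}{1-2\cR(\epsilon)},
\end{equation}
which is equivalent to Part (i).

For Part (ii), we may take $\Theta_0$ and $\Theta_1$ countable.
Indeed, the laws of $\bY$ form a separable set in total variation, and the worst-case error of a test is $1$-Lipschitz in that distance.
Passing to countable dense subsets therefore preserves the maximal error of every test, and it increases neither the index nor $d$.
All the statistics below are then measurable.

Let $\widehat G_i$ be the empirical law of the observed $i$-th sample, and flag
$$
O_\theta=\Big\{i:~\sup_{C\in\mathcal C_i}\big[(1-\epsilon)F_i(C;\theta)-\widehat G_i(C)\big]>\delta/2\Big\}.
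$$
Suppose that $i\notin O_{\theta_0}\cup O_{\theta_1}$.
Write $f_{ik}=f_i(\cdot;\theta_k)$ and take $C=\{f_{i0}>f_{i1}\}$.
Since $\int\max(f_{i0},f_{i1})\ge1$,
\begin{align*}
1=\widehat G_i(C)+\widehat G_i(C^c)&\ge(1-\epsilon)\int\max(f_{i0},f_{i1})-\delta\\
&\ge(1-\epsilon-\delta)\int\max(f_{i0},f_{i1}).
\end{align*}
So $i\notin D_{\epsilon+\delta}(\theta_0,\theta_1)$, and (\ref{EQ:flag1}) holds for $D_{\epsilon+\delta}$.

Now let $\theta$ be true.
Whatever the contamination points are, $i\in O_\theta$ implies $\xi_i>\delta/2$, where
$$
\xi_i=\sup_{C\in\mathcal C_i}\Big[(1-\epsilon)F_i(C;\theta)-\frac1{m_i}\sum_{j=1}^{m_i}1\{(i,j)\notin S,~Y_{ij}\in C\}\Big].
$$
The $\xi_i$ are independent.
Each is the supremum of a centered empirical process over a class of VC dimension at most $d$.
Hence $E\,\xi_i\le C_0\sqrt{d/m_i}$ for a universal $C_0$ \citep[Theorem 8.3.23]{Vershynin:2018}.

Take $K=\max(16C_0^2,23)$, so that $E\,\xi_i\le\delta/4$.
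The bounded differences inequality $P(\xi_i>E\,\xi_i+x)\le e^{-2m_ix^2}$ gives (\ref{EQ:flag2}) with $q_i=e^{-m_i\delta^2/8}$.
Since $m_i\delta^2\ge23>32\log2$, we have $2\sqrt{q_i}\le e^{-m_i\delta^2/32}$.
Apply Theorem \ref{THM:test} and take the infimum over feasible weights.
\end{proof}

For equal sample sizes, let $m^*(\epsilon,\alpha)$ be the least $m$ for which $\cR(\epsilon)\le\alpha$.
Define
$$
\ell_\epsilon(\alpha)=\inf\{x\ge0:~\Gamma_\epsilon(e^{-x})\le\alpha\}.
$$

\begin{corollary}\label{COR:size}
Under Assumption (V), for $0<\alpha\le1/4$ and $0<\delta<\min(\epsilon,1-\epsilon)$,
$$
\frac{\ell_{\epsilon-\delta}(\alpha)}{\log(4/\delta)}~\le~m^*(\epsilon,\alpha)~\le~1+\frac{Kd+32\,\ell_{\epsilon+\delta}(\alpha)}{\delta^2}.
$$
In particular, suppose that all $f_i(\cdot;\theta)$ belong to one finite set of densities.
Then, for all but finitely many $\epsilon\in(0,1)$,
$$
m^*(\epsilon,\alpha)\asymp1+\ell_\epsilon(\alpha),
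$$
with constants depending only on that set and on $\epsilon$.
\end{corollary}

\begin{proof}
If $\cR(\epsilon)\le\alpha$, then (\ref{EQ:lower}) gives $\Gamma_{\epsilon-\delta}(\delta^m)\le4\alpha$.
By (\ref{EQ:scaling}), $\Gamma_{\epsilon-\delta}((\delta/4)^m)\le\alpha$, which is the lower bound.
By Theorem \ref{THM:main}(ii), any integer $m>\{Kd+32\ell_{\epsilon+\delta}(\alpha)\}/\delta^2$ gives $\cR(\epsilon)\le\alpha$.

For a finite set of densities, Assumption (V) holds and the integral in (\ref{EQ:D}) takes finitely many values.
So, outside a finite set of $\epsilon$, we have $D_{\epsilon-\delta}=D_{\epsilon+\delta}$ for a $\delta$ depending only on the densities and $\epsilon$.
Finally, $m^*\ge1$.
\end{proof}

\section{Application: Normal Regression and the General Linear Hypothesis}\label{SEC:regression}

Let $Y_{ij}=\mu_i+e_{ij}$ with independent $N(0,\sigma^2)$ errors.
For $s>0$ put
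$$
D^{[s]}(\bmu_0,\bmu_1)=\{i:|\mu_{0i}-\mu_{1i}|>s\}.
$$
The integral in (\ref{EQ:D}) equals $2\Phi\{|\mu_{0i}-\mu_{1i}|/(2\sigma)\}$.
Hence, for $0<\epsilon<1/2$,
\begin{equation}\label{EQ:b}
D_\epsilon=D^{[\sigma b(\epsilon)]},\qquad b(\epsilon)=2\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big)\ge2\epsilon .
\end{equation}

\medskip\noindent
\textit{Arbitrary Hypotheses without Replicates:}\\
Take all $m_i=1$, and let the hypotheses be arbitrary sets of mean vectors.
A random set $B\subseteq[n]$ is called \emph{$q$-spread} if $P(T\subseteq B)\le q^{|T|}$ for all $T$.

\begin{theorem}\label{THM:normal}
Let $m_i=1$, $0<\epsilon<1/2$ and $s_\epsilon=\sigma\sqrt{8\log(1/\epsilon)}$. Then
\begin{equation}\label{EQ:normal}
\frac{\Gamma(D^{[\sigma\epsilon]};\epsilon/2)}{2\{1+\Gamma(D^{[\sigma\epsilon]};\epsilon/2)\}}~\le~\cR(\epsilon)~\le~\Gamma(D^{[s_\epsilon]};3\sqrt\epsilon).
\end{equation}
Moreover, for any sequence of hypotheses $\Theta_{0,n},\Theta_{1,n}\subseteq\mathbb R^n$, the following are equivalent.
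\begin{enumerate}
\item[(a)] For some $\sigma>0$ and $\epsilon\in(0,1/2)$, $\limsup_n\cR(\epsilon)<1/2$.
\item[(b)] For some $s>0$ and $\lambda>0$, $\limsup_n\Gamma(D^{[s]};\lambda)<\infty$.
\item[(c)] For every $\alpha>0$ there are $s>0$, $q\in(0,1)$ and tests with the following property for all large $n$.
Both error probabilities are at most $\alpha$ for every law of the observed data under which $\{i:|y_i-\mu_i|\ge s/2\}$ is $q$-spread at the true $\bmu$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{EQ:b}), $D_{\epsilon/2}\subseteq D^{[\sigma\epsilon]}$.
The lower bound follows from Theorem \ref{THM:main}(i) with $\delta=\epsilon/2$.

For any $s>0$, the flags $O_{\bmu}(\by)=\{i:|y_i-\mu_i|\ge s/2\}$ satisfy (\ref{EQ:flag1}) for $D^{[s]}$.
Each $V_{\bmu}$ is upper semicontinuous in $\by$.
So is their infimum, and the test is measurable.
For $s=s_\epsilon$ we have $P(|e_{i1}|\ge s/2)\le e^{-s^2/(8\sigma^2)}=\epsilon$.
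At the true $\bmu$, an index is flagged only if it is contaminated or $|e_{i1}|\ge s/2$.
Hence $O_{\bmu}$ is $2\epsilon$-spread.
As $2\sqrt{2\epsilon}\le3\sqrt\epsilon$, Theorem \ref{THM:test} gives the upper bound.

The lower bound in (\ref{EQ:normal}) shows that (a) implies (b).
Under (b), (\ref{EQ:scaling}) gives $\limsup_n\Gamma(D^{[s]};2\sqrt q)<\alpha$ for small $q$, and Theorem \ref{THM:test} gives (c).
Finally, apply (c) with $\alpha=1/4$, and choose $\epsilon=q/2$ and $\sigma$ with $s_\epsilon=s$.
This gives (a).
\end{proof}

Statement (a) asks only for a test that beats a coin toss, under normal errors and independently placed outliers.
Statement (c) provides any prescribed level and power under dependent, biased and non-normal errors, provided large errors are sufficiently rare in the spread sense.

\medskip\noindent
\textit{The General Linear Hypothesis:}\\
Let $\mu_i=\bx_i^\top\bbeta$ for any fixed $\bx_1,\ldots,\bx_n\in\mathbb R^p$, with $m$ observations at each $\bx_i$.
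For a $p\times r$ matrix $\bL$ of rank $r\ge1$ and any norm on $\mathbb R^r$, consider
$$
H_0:\bL^\top\bbeta=\boldsymbol l_0\quad\mbox{against}\quad H_1:\|\bL^\top\bbeta-\boldsymbol l_0\|\ge\rho .
$$
The minimax separation is $\rho^*=\inf\{\rho>0:\cR(\epsilon)\le\alpha\}$.

Here the index can be replaced by a linear program.
For a family $\cB$ of subsets of $[n]$, let
$$
\kappa(\cB;\lambda)=\inf\Big\{\sum_Tc(T)\lambda^{|T|}:~c\ge0,~\sum_{T\subseteq B}c(T)\ge1\mbox{ for all }B\in\cB\Big\}.
$$

\begin{lemma}\label{LEM:cover}
Let $\cB$ be the family of all sets $D(\theta_0,\theta_1)$.
Suppose that for some fixed $\theta_0$ they all occur as $\theta_1$ varies.
Then $\kappa(\cB;\lambda^2)^{1/2}\le\Gamma(D;\lambda)\le\kappa(\cB;\lambda)$.
\end{lemma}

\begin{proof}
For the upper bound take $w_\theta=c$ for all $\theta$.
For the lower bound, let $w$ be feasible with $\sum_Tw_\theta(T)\lambda^{|T|}\le\gamma$ for all $\theta$.
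If $B=D(\theta_0,\theta_1)$, then (\ref{EQ:feasible}) and the Cauchy--Schwarz inequality give
$1\le\gamma\sum_{T\subseteq B}w_{\theta_0}(T)\lambda^{-|T|}$.
So $c(T)=\gamma\,w_{\theta_0}(T)\lambda^{-|T|}$ satisfies the constraints, and $\sum_Tc(T)\lambda^{2|T|}\le\gamma^2$.
\end{proof}

Put $B(\bDel)=\{i:|\bx_i^\top\bDel|>1\}$.
Let $\omega(\lambda)$ be the supremum of those $u>0$ for which some random vector $\bDel\in\mathbb R^p$ satisfies
\begin{equation}\label{EQ:omega}
P\big(\|\bL^\top\bDel\|\ge u\big)\ge\alpha\qquad\mbox{and}\qquad B(\bDel)\mbox{ is $\lambda$-spread}.
\end{equation}
This is a randomized form of the modulus of continuity of \cite{Donoho/Liu:1991}.
If $n\lambda<\alpha$, then $P(B(\bDel)\ne\emptyset)<\alpha$, and $\omega(\lambda)$ reduces to the two-point modulus $\sup\{\|\bL^\top\bDel\|:\max_i|\bx_i^\top\bDel|\le1\}$.

\begin{theorem}\label{THM:linear}
Let $0<\alpha\le1/10$ and $0<\epsilon<1/2$.
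For every design and every linear hypothesis, the following hold.
\begin{enumerate}
\item[(i)] If $m=1$, then
$$
\sigma\epsilon\;\omega(\epsilon^2/4)\le\rho^*\le\sigma\sqrt{8\log(1/\epsilon)}\;\omega(3\sqrt\epsilon).
$$
\item[(ii)] If $0<\delta<\min(\epsilon,1/2-\epsilon)$ and $m\ge3K/\delta^2$, then
$$
\sigma\,b(\epsilon-\delta)\;\omega(\delta^{2m})\le\rho^*\le\sigma\,b(\epsilon+\delta)\;\omega\big(e^{-m\delta^2/32}\big).
$$
\end{enumerate}
Both statements remain true if the error variances $\sigma_i^2$ are unknown, possibly unequal, and range over $(0,\sigma^2]$.
\end{theorem}

\begin{proof}
Let $\cB_u=\{B(\bDel):\|\bL^\top\bDel\|\ge u\}$.
By linear programming duality, $\kappa(\cB_u;\lambda)$ is the supremum of the total masses of measures $\nu$ on $\cB_u$ with $\nu\{B:B\supseteq T\}\le\lambda^{|T|}$ for all $T$.
The supremum is attained if finite.
A measure of mass at least $\alpha$ can be scaled to mass $\alpha$ and completed by an atom at $\bDel=\boldsymbol 0$.
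Conversely, a random vector satisfying (\ref{EQ:omega}) yields such a measure.
Thus (\ref{EQ:omega}) can be met if and only if $\kappa(\cB_u;\lambda)\ge\alpha$.

For any null value $\bbeta_0$, the alternatives are the vectors $\bbeta_0+s\bDel$ with $\|\bL^\top\bDel\|\ge\rho/s$.
So Lemma \ref{LEM:cover} applies to $D^{[s]}$ with $\cB=\cB_{\rho/s}$.

Suppose that $\cR(\epsilon)\le\alpha$.
Take $(s,\lambda)=(\sigma\epsilon,\epsilon/2)$ in case (i), and $(s,\lambda)=(\sigma b(\epsilon-\delta),\delta^m)$ in case (ii).
By (\ref{EQ:normal}) or (\ref{EQ:lower}), $\Gamma(D^{[s]};\lambda)\le2.5\alpha$.
Hence $\kappa(\cB_{\rho/s};\lambda^2)\le6.25\alpha^2<\alpha$, and so $\rho\ge s\,\omega(\lambda^2)$.

Next take $(s,\lambda)=(s_\epsilon,3\sqrt\epsilon)$ in case (i), and $(s,\lambda)=(\sigma b(\epsilon+\delta),e^{-m\delta^2/32})$ in case (ii).
If $\rho>s\,\omega(\lambda)$, then $\Gamma(D^{[s]};\lambda)\le\kappa(\cB_{\rho/s};\lambda)<\alpha$.
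So $\cR(\epsilon)\le\alpha$, by (\ref{EQ:normal}) or Theorem \ref{THM:main}(ii).

Unknown variances enlarge both hypotheses, so the lower bounds persist.
In case (i) the flagged set is still $2\epsilon$-spread.
In case (ii), Assumption (V) holds with $d=3$.
Splitting the line midway between the two means shows that the integral in (\ref{EQ:D}) is at least $2\Phi\{|\mu_{0i}-\mu_{1i}|/(2\sigma)\}$.
Hence $D_{\epsilon+\delta}\supseteq D^{[s]}$, and the weights $w_\theta=c$ remain feasible.
\end{proof}

\medskip\noindent
\textit{Example \ref{SEC:regression}.1 [A total measured along several routes]:}\\
Suppose that a quantity $\gamma$ is measured along $N$ routes, each with $k$ separately measured legs.
The $n=Nk$ means are free, except that they sum to $\gamma$ along each route.
We test $\gamma=0$.

Taking all means equal to one gives $\omega(\lambda)\ge k$.
If $|\gamma|>k$, every route meets $B(\bDel)$, and for a $\lambda$-spread set this has probability at most $(k\lambda)^N$.
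So $\omega(\lambda)=k$ when $(k\lambda)^N<\alpha$.
Placing all of $\gamma$ on one independently chosen random leg of each route gives $\omega(\lambda)=\infty$ for $\lambda\ge1/k$.

By Theorem \ref{THM:linear}(ii), for fixed $\epsilon$ and $\alpha$ and large $k$, a finite separation needs of order $\log k$ replicates, and that many suffice.
This holds however large $N$ is, although any null and alternative mean vectors differ in at least $N$ samples.

\section{Illustrations}\label{SEC:examples}

Upper bounds on the index come from writing down weights.
The next lemma gives lower bounds from first moments alone, without computing any likelihood ratio of mixtures.

\begin{lemma}\label{LEM:prior}
Let $(\theta_0,\theta_1)$ be a finitely supported random element of $\Theta_0\times\Theta_1$, and let $0<q\le1$.
\begin{enumerate}
\item[(i)] If $D(\theta_0,\theta_1)$ is $q$-spread given $\theta_0$, and also given $\theta_1$, then $\Gamma(D;q)\ge1$.
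\item[(ii)] If $D(\theta_0,\theta_1)\subseteq O_0\cup O_1$, where $O_k$ is $q$-spread given $\theta_k$, then $\Gamma(D;2\sqrt q)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), bound each geometric mean in (\ref{EQ:feasible}) by the arithmetic mean and take expectations.
For (ii), form $V_{\theta_k}$ with the flags $O_k$.
By (\ref{EQ:productV}), $V_{\theta_0}+V_{\theta_1}\ge2$.
Now apply (\ref{EQ:meanV}) conditionally on $\theta_k$.
\end{proof}

\medskip\noindent
\textit{Example \ref{SEC:examples}.1 [All symmetric multi-sample hypotheses]:}\\
Let $\theta=(\vartheta_1,\ldots,\vartheta_n)$ and $f_i(\cdot;\theta)=f(\cdot;\vartheta_i)$.
Suppose that both hypotheses are invariant under permutations of the samples, as in tests of homogeneity.
Let $k\ge1$ be the smallest size of a set $D_\epsilon(\theta_0,\theta_1)$.
Then, for $\alpha\le1/4$ and with universal constants,
\begin{equation}\label{EQ:symmetric}
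1+\ell_\epsilon(\alpha)\asymp1+\log\frac nk+\frac1k\log\frac1\alpha .
\end{equation}

Indeed, unit weights on all sets of size $k$ give $\Gamma_\epsilon(\lambda)\le(en\lambda/k)^k$, which is the upper bound.
For the lower bound, fix a pair for which $D=D_\epsilon(\theta_0,\theta_1)$ has size $k$.
Its constraint (\ref{EQ:feasible}) gives $\Gamma_\epsilon(\lambda)\ge\lambda^k$ for $\lambda\le1$.
Hence $\ell_\epsilon(\alpha)\ge k^{-1}\log(1/\alpha)$.

If $k\le n/2$, choose a uniform injection $\iota:D\to[n]\setminus D$, and let $\tau$ interchange each $i\in D$ with $\iota(i)$.
Let $\pi$ be an independent uniform permutation.
Then
$$
D_\epsilon(\pi\theta_0,\pi\tau\theta_1)\subseteq\pi(\iota D)\cup\pi\tau(\iota D).
$$
Each of $\pi$ and $\pi\tau$ is independent of $\iota$, and $\iota D$ is $k/(n-k)$-spread.
Lemma \ref{LEM:prior}(ii) gives $\ell_\epsilon(\alpha)\ge\frac12\log\{n/(8k)\}$.
This is trivially true for $k>n/2$ as well, and (\ref{EQ:symmetric}) follows.

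Without symmetry, $n$ and $k$ do not determine the answer.
If every set $D_\epsilon(\theta_0,\theta_1)$ contains $k$ consecutive indices, unit weights on these runs give $\ell_\epsilon(\alpha)\le k^{-1}\log(n/\alpha)$.
For $k\asymp\log n$ and fixed $\alpha$ this is bounded, while (\ref{EQ:symmetric}) is of order $\log n$.

\medskip\noindent
\textit{Example \ref{SEC:examples}.2 [Any two-state hypothesis against its complement]:}\\
Suppose that each sample has one of two fixed densities whose $\epsilon$-contamination neighborhoods are disjoint.
Then $\theta\in\{0,1\}^n$, and $D_\epsilon$ is the set of differing coordinates.
Let $\Theta_1$ be the complement of $\Theta_0$.
Let $v$ be the sensitivity of the hypothesis, that is, the maximum over $\theta$ of the number of single-coordinate changes that reverse it.
We claim that
$$
\sqrt v\,\lambda\le\Gamma_\epsilon(\lambda)\le2v^5\lambda .
$$

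For the lower bound, take feasible weights for which the supremum in (\ref{EQ:index}) is $\gamma$, and a $\theta$ attaining $v$.
One of its $v$ sensitive coordinates has $w_\theta(\{i\})\le\gamma/(v\lambda)$.
The corresponding neighbor has weight at most $\gamma/\lambda$ on $\{i\}$.
The product of the two weights must be at least one, so $\gamma\ge\sqrt v\,\lambda$.

For the upper bound, \cite{Nisan:1991} and \cite{Huang:2019} together show that every $\theta$ has a set of at most $2v^5$ coordinates whose values determine the hypothesis.
Such sets for $\theta_0$ and $\theta_1$ must share a coordinate at which $\theta_0$ and $\theta_1$ differ.
So unit weights on their elements are feasible.

By Corollary \ref{COR:size}, $m^*(\epsilon,\alpha)\asymp\log(v/\alpha)$ for $\alpha\le1/4$, with constants depending only on the two densities and $\epsilon$.
A related logarithmic lower bound is known for noisy decision trees \citep{Reischuk/Schmeltz:1991}.

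\medskip\noindent
\textit{Example \ref{SEC:examples}.3 [Limits of the results]:}\\
Let $m_i=1$ and $Y_{i1}=\theta_i\in\{0,1\}$ without error, and let $\Gamma$ be the index for the sets of differing coordinates.
Theorem \ref{THM:main}(i) with $\delta=\epsilon$ and Theorem \ref{THM:test} with $O_\theta=\{i:y_i\ne\theta_i\}$ give
$$
\frac{\Gamma(\epsilon)}{2\{1+\Gamma(\epsilon)\}}\le\cR(\epsilon)\le\Gamma(2\sqrt\epsilon).
$$
Neither power of $\epsilon$ can be improved.
For testing $\theta=\boldsymbol0$ against its complement, $\Gamma(\lambda)=\sqrt n\,\lambda$.
The upper bound here uses weight $n^{-1/2}$ on all singletons under the null, and weight $n^{1/2}$ on one non-zero coordinate of each alternative.
For testing even against odd parity, $\Gamma(\lambda)=n\lambda$, by unit weights on singletons and by averaging (\ref{EQ:feasible}) over neighboring pairs.
Yet in both problems the tolerable contamination is of order $1/n$.
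The obvious test gives $\cR(\epsilon)\le n\epsilon$.
One outlier turns $\boldsymbol0$ into an alternative, so $\cR(\epsilon)\ge\{1-\cR(\epsilon)\}P(S\ne\emptyset)$.

The lower bound also needs $\bt$ to depend on $S$.
Take $N$ blocks of $k\ge3$ coordinates, and test ``all blocks even'' against ``all blocks odd''.
Draw $\theta_0$ uniformly and flip one random coordinate in each block.
Lemma \ref{LEM:prior}(i) gives $\Gamma(1/k)\ge1$, so $\cR(\epsilon)\ge1/4$ for $\epsilon\ge1/k$.
But if $\bt$ is fixed in advance and $\epsilon<1/2$, the blocks keep their parities independently, each with probability at least $\{1+(1-2\epsilon)^k\}/2$.
A majority vote is then consistent as $N\to\infty$.

\section{Discussions}\label{SEC:conclusion}

The first-order LIF and PIF describe a given test under infinitesimal contamination.
Their counterparts of all orders lead to a criterion for whether any test is robust under a fixed proportion of randomly placed outliers.
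Under Assumption (V), the overlap pattern (\ref{EQ:D}) alone determines the required sample size, up to the constants and the change in $\epsilon$ in Corollary \ref{COR:size}.
The tests (\ref{EQ:test}) attain that size.

Three problems remain.
Our constants deteriorate as $\delta\to0$, so the results are not designed for contamination of order $n^{-1/2}$.
The program (\ref{EQ:index}) has exponentially many variables, and we make no claim about efficient computation.
Finally, for contamination points fixed in advance our condition is sufficient but not necessary, and a characterization there will need a different index.

\appendix
\section{Notations}\label{APP:A}

We write $[n]=\{1,\ldots,n\}$, and $T$ always denotes a non-empty subset of $[n]$.
The infimum of an empty set is $\infty$.
A scalar argument $\lambda$ of the index stands for $(\lambda,\ldots,\lambda)$.
With $\bmm=(m_1,\ldots,m_n)$, the vectors $\delta^{\bmm}$ and $e^{-\bmm\delta^2/32}$ are formed coordinatewise.
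For a permutation $\pi$, the vector $\pi\theta$ has $\vartheta_i$ in position $\pi(i)$.
The standard normal distribution function is $\Phi$.
The relation $a\asymp b$ means $cb\le a\le Cb$ for positive constants $c$ and $C$.

\end{document}
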